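# Lift-off Points in Optimal Control of the Parabolic Obstacle Problem and the Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an optimal state leaves the obstacle in distributed control of the obstacle problem for a semilinear heat equation, when a force $f(0)>0$ presses the state onto the obstacle. For control sets containing $0$, control costs of at least linear growth and no further state constraint, every interior lift-off point is an irregular boundary point of the non-contact set for the adjoint heat equation. For a quadratic control cost and unconstrained controls we classify these points. The control jumps from $0$ to $2f(0)$. A time $t$ later, the distance $d(t)$ to the contact set either is at least $ct^{1/3}$ or satisfies

$$d(t)^2=4t\Big[\log\log\tfrac1t+\big(2+\tfrac k2\big)\log\log\log\tfrac1t+O(1)\Big]$$

for an integer $k$ between $1$ and the dimension $n$. The case $k=n$ occurs when a sufficiently large, radially decreasing terminal target is tracked from rest in a ball over a long horizon.

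**Keywords:** Obstacle Problem, Optimal Control, Free Boundary, Iterated Logarithm

**AMS subject classification.** 49K20, 49N60, 35R35

## 1. Introduction

This paper describes the way in which an optimally controlled solution of the parabolic obstacle problem leaves the obstacle. The state $y$ is determined, together with a slack $\xi$, by

$$y_t-\Delta y+f(y)=u+\xi\quad\text{in }Q=\Omega\times]0,T[,\tag{1.1a}$$

$$y\ge0,\quad \xi\ge0,\quad y\,\xi=0\quad\text{in }Q,\tag{1.1b}$$

$$y=0\ \text{ on }\partial\Omega\times]0,T[,\qquad y(0)=y_o\ \text{ in }\Omega.\tag{1.1c}$$

The control ranges over $U_{ad}=\{u\in L^p(Q)\mid u(x,t)\in\mathcal K_U(x,t)\text{ a.e.}\}$, and we consider

$$\inf\{J(y,u)\mid u\in U_{ad},\ (y,u)\text{ satisfies (1.1)}\},\tag{P}$$

$$J(y,u)=\int_Q\big[F(x,t,y)+G(u)\big]\,dx\,dt+\int_\Omega L(x,y(x,T))\,dx.\tag{1.2}$$

Bergounioux and Zidani [3] treat $\xi$ as a second control and obtain a Pontryagin principle whose adjoint state $q$ satisfies $q\xi=0$. In their Theorem 5.3 the state starts on the obstacle. These two facts raise a question.

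Suppose that $f(0)>0$ and $G(u)=Nu^2/2$. At an optimum $\xi>0$ on the contact set, so $q$ vanishes there, while in $\{y>0\}$ it solves a backward heat equation. If a new component of $\{y>0\}$ opened like a paraboloid, then $q$ would tend to zero at the tip, and one would expect the same of the control. But the state cannot rise unless the control overcomes $f(0)$. *How, then, does an optimal state ever leave the obstacle?*

We give two answers. For general control costs and control sets, the non-contact set must open fast enough to contain almost every Brownian path for a short time (Theorem 4.1). For a quadratic cost without control constraints, we determine the jump of the control and prove a dichotomy: the opening is either flat, or it follows a three-term iterated-logarithm law with a spherical or cylindrical profile (Theorem 4.2). No symmetry, monotonicity in time or regularity of the free boundary is assumed.

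Optimality conditions for obstacle problems have been derived by Mignot-Puel [14], Barbu [1] and Christof [5], among others. Bergounioux-Mignot [2] showed that Lagrange multipliers may fail to exist. Christof-Wachsmuth [6] eliminated the control on the contact set in the elliptic case, and we use the same device. We know of no earlier description of the singularities of optimal free boundaries at lift-off.

The closest asymptotic results concern the *uncontrolled* equation $w_t-\Delta w=-1_{\{w>0\}}$, which models oxygen consumption and supercooled freezing. Its first blow-ups were classified by Caffarelli-Petrosyan-Shahgholian [4]. In one dimension, Herrero-Velázquez [12] found both an iterated-logarithm behaviour and flatter ones. In any dimension, Engelstein-Kim-Munoz [8] stratify the singular points of solutions decreasing in time by their second blow-ups. They note that in the quadratic case the slow convergence makes even the uniqueness of the second blow-up hard to prove. Our argument gives this uniqueness, and the rate, at points where the solution becomes locally extinct.

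The link between the two problems is time reversal, a classical tool for gradient systems (Freidlin-Wentzell [10]). It is not exact for (P), but we show that near a lift-off point its error is $O(t)$. We then use similarity variables and neutral Hermite modes, as Giga-Kohn [11], Filippas-Kohn [9] and Velázquez [16] did for blow-up problems. Here these modes are driven by the Gaussian measure of the contact set, which has to be computed up to a constant factor.

## 2. Assumptions

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a smooth bounded domain, and let $p>\max(n,2)$.

**(A1)** $f$ is $C^1$, nondecreasing and globally Lipschitz, and $f(0)>0$. The datum $y_o\in W^{2,p}(\Omega)\cap W^{1,p}_o(\Omega)$ is nonnegative.

**(A2)** $F$ and $L$ are measurable, and $C^1$ in $y$. The functions $F,F'_y,L,L'_y$ are bounded when $y$ is bounded.

**(A3)** $0\in\mathcal K_U(x,t)$ a.e. The function $G$ is continuous, $G(0)=0$ and $0\le G(u)\le C(1+|u|^p)$. There is $c_o>0$ such that $G(u)\ge c_ou$ for $u\ge f(0)/2$.

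No convexity is required. We write $B_r$ for the ball of radius $r$ centred at $0$, and $W^{2,1,p}$ for the usual parabolic Sobolev space.

**DEFINITION 2.1.** *An interior point $(x_o,t_o)$ is a lift-off point of $y$ if it lies in the closure of $\{y>0\}$ and $y=0$ on $(x_o+B_r)\times[t_o-r,t_o]$ for some $r>0$.*

When a lift-off point is given, we translate it to $(0,0)$.

## 3. The Variational Inequality and its Time Reversal

We use the following classical facts (see [1] and [3, Theorem 4.1]). For every $u\in L^p(Q)$, problem (1.1) has a unique solution $y\in W^{2,1,p}(Q)\cap C(\overline Q)$, and the comparison principle holds. Since $y_t=\Delta y=0$ a.e. on $\{y=0\}$, the slack is $\xi=(f(0)-u)1_{\{y=0\}}$.

For any nonnegative $y\in W^{2,1,p}$ put

$$U[y]=(y_t-\Delta y+f(y))1_{\{y>0\}},\qquad R[y]=(-y_t-\Delta y+f(y))1_{\{y>0\}}.$$

Then $y$ satisfies (1.1a)-(1.1b) with the control $U[y]$ and the slack $f(0)1_{\{y=0\}}$. Every other control producing $y$ agrees with $U[y]$ on $\{y>0\}$. In the same way, $R[y]$ produces $y$ when time runs backward. Almost everywhere,

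$$U[y]-R[y]=2y_t,\qquad U[y]^2-R[y]^2=4y_t\,(-\Delta y+f(y)).\tag{3.1}$$

Integration by parts shows that the integral of the last expression is unchanged by compactly supported variations of $y$.

We also need the standard nondegeneracy property (see [4]).

**LEMMA 3.1.** *Let $y\ge0$ be continuous near $\mathcal C=(x+\overline B_r)\times[t-r^2,t]$, with $y_t-\Delta y\le-\kappa<0$ in $\{y>0\}$. If $(x,t)$ lies in the closure of $\{y>0\}$, then $\max_{\mathcal C}y\ge\kappa r^2/(2n+1)$. If instead $y_t+\Delta y\ge\kappa$ in $\{y>0\}$, the same holds with $[t,t+r^2]$ in place of $[t-r^2,t]$.*

*Proof* - By continuity we may assume $y(x,t)>0$. The function $y(x',t')-\kappa(|x'-x|^2+t-t')/(2n+1)$ is subcaloric in $\{y>0\}$, positive at $(x,t)$, and nonpositive in $\mathcal C\cap\{y=0\}$. Hence it is positive somewhere on the parabolic boundary of $\mathcal C$. The second claim follows by reversing time. ■

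## 4. Lift-off Points of Optimal States

### 4.1. General control costs

Let $\beta_t$ be the Brownian motion with generator $\Delta$, started at $0$.

**THEOREM 4.1.** *Assume (A1)-(A3). Let $(\bar y,\bar u)$ solve (P), and let $(0,0)$ be a lift-off point of $\bar y$. Then, almost surely, $\bar y(\beta_t,t)>0$ for all sufficiently small $t>0$. In particular, for every unit vector $\omega$ and every $\varepsilon>0$, there are points $(x,t)\to(0,0)$ with*

$$\bar y(x,t)>0,\qquad x\cdot\omega\ge(1-\varepsilon)\sqrt{4t\log\log(1/t)}.$$

The first assertion says that the origin is an irregular boundary point of $\{\bar y>0\}$ for the operator $-\partial_t-\Delta$ (see [7]).

**COROLLARY 4.1.** *Under the same assumptions, the Pontryagin principle of [3, Theorem 4.2] cannot hold in qualified form: the multiplier $\bar\nu$ of the cost is zero.*

### 4.2. Quadratic control cost

Now let $G(u)=Nu^2/2$ with $N>0$. Only a local form of optimality is needed.

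**DEFINITION 4.1.** *Let $O\subset\mathbb R^{n+1}$ be open. A nonnegative $y\in W^{2,1,p}_{loc}(O)$ is locally optimal in $O$ if, for every open $O'\Subset O$, it minimizes*

$$\int_{O'}\Big[F(x,t,\hat y)+\frac N2U[\hat y]^2\Big]dx\,dt$$

*among the nonnegative $\hat y\in W^{2,1,p}_{loc}(O)$ for which $\hat y-y$ has compact support in $O'$ and is sufficiently small in $L^\infty$.*

If $(\bar y,\bar u)$ solves (P) with $\mathcal K_U\equiv\mathbb R$, then $\bar u=U[\bar y]$ and $\bar y$ is locally optimal in $Q$. This remains true if any constraint on $y(T)$ is added.

**THEOREM 4.2.** *Assume (A1) and (A2). Let $y$ be locally optimal near a lift-off point $(0,0)$, and let $u=U[y]$. Let $d(t)$ be the largest $r$ such that $y(\cdot,t)>0$ in $B_r$. Then, for every $K>0$,*

$$y(x,t)/t\to f(0),\qquad u(x,t)\to2f(0)\qquad\text{as }t\downarrow0,\text{ uniformly for }|x|^2\le Kt.\tag{4.1}$$

*Moreover, exactly one of the following holds as $t\downarrow0$.*

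*(a) $d(t)\ge c\,t^{1/3}$ for some $c>0$.*

*(b) There is an orthogonal projection $\Pi$ of $\mathbb R^n$, of rank $k\ge1$, such that*

$$d(t)^2=4t\Big[\log\log\frac1t+\Big(2+\frac k2\Big)\log\log\log\frac1t+O(1)\Big],\tag{4.2a}$$

$$t^{-1}\,y(d(t)x,t)\to f(0)\,(1-|\Pi x|^2)^+\quad\text{locally uniformly in }x\in\mathbb R^n.\tag{4.2b}$$

*If $k=n$, there are also $r_1,C>0$ such that, for small $t$,*

$$y(x,t)=0\quad\text{whenever}\quad d(t)^2+Ct\le|x|^2\le r_1^2.\tag{4.2c}$$

REMARK 4.1. Since $u=0$ just before lift-off, the control is discontinuous at every lift-off point, however smooth the data are. The size of the jump does not depend on $N$, $F$ or $L$.

REMARK 4.2. By the Kolmogorov-Petrovskii test [15, 13], the region $|\Pi x|^2<4t[\log\log\frac1t+a\log\log\log\frac1t]$ contains an initial piece of almost every Brownian path if and only if $a>1+k/2$. So in case (b) the coefficient exceeds the threshold imposed by Theorem 4.1 by exactly one.

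### 4.3. Proof of Theorem 4.1 and Corollary 4.1

Let $Q^+=\{\bar y>0\}$ and, for small $r$,

$$S_r=\{(x,t)\in Q^+\mid |x|<r,\ 0<t<r^2,\ \bar u(x,t)>f(0)/2\}.$$

This set has positive measure. Otherwise $\bar y_t-\Delta\bar y\le-f(0)/2$ in $Q^+$ near the origin, and Lemma 3.1 contradicts Definition 2.1.

Replace $\bar u$ by $0$ on $S_r$, and let $y_r$ be the new state. By comparison, $\delta=\bar y-y_r$ satisfies $0\le\delta\le\bar y$. It vanishes for $t\le0$ and outside $Q^+$, and $\delta_t-\Delta\delta\le\bar u1_{S_r}$ in $Q^+$. By the maximum principle, $\delta$ is at most the Green potential of $\bar u1_{S_r}$ for the heat operator in $Q^+$.

The Green function is the transition density of Brownian motion killed on leaving $Q^+$ [7]. Let $p_h(x,t)$ be the probability that the path started at $(x,t)$ survives until time $h>r^2$, and let $\iota=\int_{S_r}\bar u>0$. Then $\int_\Omega\delta(s)\le\iota$ for all $s$, and $\int_\Omega\delta(s)\le\iota\sup_{S_r}p_h$ for $s\ge h$. Optimality, (A2) and (A3) give

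$$c_o\,\iota\le\int_{S_r}G(\bar u)\le C\iota\,\big(h+\sup_{S_r}p_h\big),$$

with $C$ independent of $r$ and $h$. Fix a small $h$ with $Ch\le c_o/2$. Then $\sup_{S_r}p_h\ge c_1>0$ for all small $r$.

For $0<\eta<h$, the probability of staying in $Q^+$ during $[\eta,h]$ is a continuous function of the starting point $(x,t)$ in $\{t<\eta\}$, and it dominates $p_h$. So it is at least $c_1$ at the origin. Letting $\eta\to0$ and using Blumenthal's zero-one law gives the first assertion. The second follows from the law of the iterated logarithm for $\beta_t\cdot\omega$.

For the corollary, the minimum conditions (4.10e) and (4.10f) of [3] imply

$$\bar\nu G(\bar u)+\bar q\bar u\le0,\qquad \bar q+\bar\lambda\bar y\ge0\qquad\text{a.e.},$$

where $\bar\nu\ge0$ and $\bar\lambda\in\mathbb R$. Hence $\bar\nu c_o\le|\bar\lambda|\,\bar y$ a.e. on $S_r$. Letting $r\to0$ gives $\bar\nu=0$. ■

### 4.4. Proof of Theorem 4.2

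After multiplying $y$ and the cost by constants, we may assume $f(0)=N=1$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

*Step 1: The reversed control is small.*

Choose $r$ so that $\overline B_{2r}\times[-r,r]\subset O$ and $y=0$ on $B_{2r}\times[-r,0]$. Write $R=R[y]$.

**LEMMA 4.1.** *We have $|R(x,t)|\le Ct$ a.e. in $B_{r/4}\times]0,r/2[$.*

*Proof* - Let $y^\flat$ be $y$ multiplied by a cut-off that equals $1$ on $B_r\times[-r,r/2]$ and vanishes near $|x|=2r$ and near $t=r$. Fix $0<h<r/2$ and a bounded $\varphi$ supported in $B_{r/4}\times]0,h[$.

Let $y_\varepsilon$, with slack $\xi_\varepsilon$, solve the time-reversed obstacle problem in $B_{2r}\times]-r,r[$, with control $R[y^\flat]-\varepsilon\varphi$ and zero data on the lateral boundary and at $t=r$. For $\varepsilon=0$ the solution is $y^\flat$, with slack $\xi=1_{\{y^\flat=0\}}$. The difference $\delta=y_\varepsilon-y^\flat$ vanishes for $t\ge h$, and

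$$-\delta_t-\Delta\delta+f(y_\varepsilon)-f(y^\flat)=\xi_\varepsilon-\xi-\varepsilon\varphi,\qquad\delta\,(\xi_\varepsilon-\xi)\le0.\tag{4.3}$$

On $\{\delta=0\}$ we have $\xi_\varepsilon-\xi=\varepsilon\varphi$ a.e. For $\varepsilon>0$, Kato's inequality therefore gives

$$(-\partial_t-\Delta)|\delta|+|\xi_\varepsilon-\xi|\le\varepsilon|\varphi|.\tag{4.4}$$

So $|\delta(t)|\le\varepsilon\int_t^he^{(s-t)\Delta}|\varphi(s)|\,ds$, where $e^{t\Delta}$ is the heat semigroup of $\mathbb R^n$.

Put $\sigma=\varepsilon h\|\varphi\|_{L^1}$. Then $\delta\to0$ uniformly as $\varepsilon\to0$, and $\int_{-h}^h\int|\delta|\le2\sigma$. Also $|\delta|\le C\sigma$ on $(B_r\setminus B_{r/3})\times]-h,h[$, because the heat kernel is at most $Ch$ at distances $\ge r/12$ and times $\le2h$. Here and below, $C$ is independent of $\varepsilon$, $h$ and $\varphi$. Test (4.4) with a spatial cut-off supported in this annulus, and test (4.3) with $\delta$ times the square of that cut-off. This gives

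$$\|\xi_\varepsilon-\xi\|_{L^1(\mathcal A)}+\|\nabla\delta\|_{L^2(\mathcal A)}\le C\sigma,\qquad\mathcal A=(B_{3r/4}\setminus B_{r/2})\times]-h,h[.\tag{4.5}$$

For $t<0$ the control of $y_\varepsilon$ is zero, and $y_\varepsilon=\delta$ is uniformly small. By Lemma 3.1, $y_\varepsilon=0$ on $B_{3r/4}\times]-r,-h/2]$ for small $\varepsilon$. Let $\zeta(x)$ be a cut-off equal to $1$ on $B_{r/2}$ and supported in $B_{3r/4}$. Then $\hat y=y+\zeta\delta$ is a competitor in Definition 4.1.

In $B_r\times]-h,h[$ we have $\hat y=(1-\zeta)y+\zeta y_\varepsilon$. There, on $\{\hat y>0\}$,

$$R[\hat y]=R-\varepsilon\varphi+\hat\xi+\varpi,$$

where

$$\hat\xi=(1-\zeta)\xi+\zeta\xi_\varepsilon,\qquad \varpi=-2\nabla\zeta\cdot\nabla\delta-\delta\Delta\zeta+f(\hat y)-(1-\zeta)f(y)-\zeta f(y_\varepsilon).$$

Both $\hat\xi$ and $\varpi$ vanish on $\{\hat y>0\}\setminus\mathcal A$, and $\|\varpi\|_{L^2(\mathcal A)}\le C\sigma$.

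On $\mathcal A\cap\{\hat y>0\}$ we have $\varphi=0$ and $\xi\xi_\varepsilon=0$, so $\hat\xi\le|\xi_\varepsilon-\xi|$. If $\hat\xi>0$ at such a point, then either $\xi=1$ and $R=0$, or $\xi_\varepsilon=1-R$. In both cases $R+\hat\xi\le1$. Hence, on this set,

$$(R+\hat\xi)^2\le R^2+2\hat\xi,\qquad|R+\hat\xi|\le|R|+1.$$

Together with (4.5), this yields

$$\int\big(R[\hat y]^2-R^2\big)\le-2\varepsilon\int R\varphi+C\sigma+O(\varepsilon^2).$$

By (3.1), the left side equals $\int(U[\hat y]^2-U[y]^2)$. The term containing $F$ changes by at most $C\sigma$. Using optimality, dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $\int R\varphi\le Ch\|\varphi\|_{L^1}$. Since $\varphi$ and $h$ are arbitrary, the lemma follows. ■

*Step 2: Similarity variables and the jump of the control.*

Near the origin, $y_t+\Delta y=(f(y)-R)1_{\{y>0\}}$ is bounded, and hence so is $\nabla y$. Take a new cut-off $\zeta(x)$, supported in $B_{r/5}$ and equal to $1$ near $0$. For small $0\le s<t$,

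$$\zeta y(s)=e^{(t-s)\Delta}(\zeta y(t))+O(t-s).$$

The choice $s=0$ gives $e^{t\Delta}(\zeta y(t))\le Ct$. On nonnegative functions $e^{t\Delta/2}\le2^{n/2}e^{t\Delta}$, so the choice $s=t/2$ gives $\zeta y\le Ct$. Thus $Y=\zeta y+(1-\zeta)t$ satisfies, for $x\in\mathbb R^n$ and small $t>0$,

$$0\le Y\le Ct,\qquad Y_t+\Delta Y=1_{\{Y>0\}}+E,\qquad|E|\le C\min(1,t+|x|^2).\tag{4.6}$$

In particular, Lemma 3.1 applies to $Y$ near the origin with $\kappa=1/2$.

Set

$$t=e^{-2\tau},\quad x=\sqrt{2t}\,\rho,\quad V=Y/t,\quad v=V-1,\quad\chi=1_{\{V=0\}}.$$

Let $\mathcal L=\Delta-\rho\cdot\nabla$, let $\gamma$ be the standard Gaussian measure, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. For $\tau\ge\tau_o$,

$$v_\tau=\mathcal Lv+2v+g,\qquad g=2\chi-2E,\qquad|E|\le Ce^{-2\tau}(1+|\rho|^2).\tag{4.7}$$

Interior estimates for (4.6) show that $V$ and $\nabla V$ are bounded, and that the time translates of $V$ and $\nabla V$ are locally precompact. They also justify the following computation, which uses $\chi v_\tau=0$ a.e.:

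$$\frac d{d\tau}\int\Big(\frac12|\nabla v|^2-v^2\Big)d\gamma=-\|v_\tau\|^2-2\int Ev_\tau\,d\gamma\le-\frac12\|v_\tau\|^2+Ce^{-4\tau}.$$

So $\int^\infty\|v_\tau\|^2d\tau<\infty$. Every limit $V_\infty$ of translates $V(\cdot,\tau_i+\cdot)$, $\tau_i\to\infty$, is therefore independent of $\tau$. It is nonnegative and $C^1$, it is bounded with its gradient, and $\mathcal LV_\infty+2V_\infty=2$ in $\{V_\infty>0\}$.

The continuous function $\theta=2V_\infty-\rho\cdot\nabla V_\infty$ vanishes on $\{V_\infty=0\}$, satisfies $\mathcal L\theta=0$ elsewhere, and grows at most linearly. Testing with $\eta^2(\pm\theta-\varepsilon)^+$, where $\eta$ is a cut-off, gives

$$\int\eta^2|\nabla(\pm\theta-\varepsilon)^+|^2d\gamma\le4\int\theta^2|\nabla\eta|^2d\gamma.$$

Letting $\eta\to1$ and $\varepsilon\to0$ shows that $\theta$ is constant. Then $V_\infty-\theta/2$ is bounded and homogeneous of degree two, so it vanishes. Hence $V_\infty\equiv0$ or $V_\infty\equiv1$.

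With $\varrho=e^{-\tau_i}$, Lemma 3.1 gives a point of $\overline B_\varrho\times[0,\varrho^2]$ where $Y\ge c\varrho^2$. By (4.6), its time coordinate is comparable to $\varrho^2$. This excludes $V_\infty\equiv0$. Therefore $V\to1$ locally uniformly, which is the first half of (4.1).

On compact subsets of $\{t>0\}$, both $\varrho^{-2}y(\varrho x,\varrho^2t)-t$ and its image under $\partial_t+\Delta$ now tend to zero uniformly as $\varrho\to0$. So its time derivative tends to zero in $L^2_{loc}$. By (3.1) and Lemma 4.1, $u(\varrho x,\varrho^2t)\to2$ in $L^2_{loc}$. In $\{y>0\}$ we have the Euler-Lagrange equation $-u_t-\Delta u+f'(y)u=-F'_y$, so interior estimates make this convergence locally uniform. This proves (4.1).

*Step 3: An expansion that reaches the free boundary.*

Let $Z(\tau)\in[0,\infty]$ be the squared distance from $0$ to $\{V(\cdot,\tau)=0\}$. It is lower semicontinuous and tends to infinity. Define

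$$z(\tau)=\min\Big\{\tau,\ \inf_{\sigma\ge\tau_o}\big(Z(\sigma)+|\tau-\sigma|\big)\Big\}.$$

The function $z$ is $1$-Lipschitz, $z\le Z$, and $z\to\infty$. From now on $\tau$ is large and $z$ stands for $z(\tau)$.

Put $[\psi]=\int|\psi(\eta)|(1+|\eta|)^6e^{-|\eta|^2/4}d\eta$. Then

$$[\chi(\sigma)]+[g(\sigma)]\le Ce^{-z(\sigma)/5}\le Ce^{-z/5}e^{|\tau-\sigma|/5}.\tag{4.8}$$

Let $\pi_j$ be the projection of $L^2(\gamma)$ on the Hermite polynomials of degree $j$, on which $\mathcal L=-j$. We have $\pi_2v=\operatorname{tr}M-\rho\cdot M\rho$, where $M(\tau)=-\frac12\int v\,(\rho\otimes\rho-\mathrm{Id})\,d\gamma$. By Step 2, $M\to0$. By (4.7) and (4.8),

$$M'=-\int\chi\,(\rho\otimes\rho-\mathrm{Id})\,d\gamma+O(e^{-2\tau}),\qquad|M'|\le Ce^{-z/5}.\tag{4.9}$$

**LEMMA 4.2.** *Fix $A\ge4$, and let $X$ be a standard Gaussian vector. For $|\rho|^2\le Az$,*

$$V(\rho,\tau)=1+\operatorname{tr}M-\rho\cdot M\rho+I+O(1/z),\tag{4.10}$$

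*where*

$$I=\mathbb E\int_0^{5A-1}\chi\Big(\frac{\rho+\sqrt\lambda\,X}{\sqrt{1+\lambda}},\ \tau-\frac12\log(1+\lambda)\Big)d\lambda.$$

*Moreover $0\le zI\le(\sqrt b+C)^2$, with $b=(|\rho|^2-z)^+$. The constants depend on $A$.*

*Proof* - Let $P_s=e^{s\mathcal L}$, $\pi_+=\pi_0+\pi_1+\pi_2$ and $\pi_-=1-\pi_+$. Since $\|v\|\to0$, Duhamel's formula gives

$$\pi_jv(\tau)=-\int_0^\infty e^{-(2-j)s}\pi_jg(\tau+s)\,ds\qquad(j=0,1,2),\tag{4.11a}$$

$$\pi_-v(\tau)=e^{2(\tau-\tau_o)}\pi_-P_{\tau-\tau_o}v(\tau_o)+\int_0^{\tau-\tau_o}e^{2s}\pi_-P_sg(\tau-s)\,ds.\tag{4.11b}$$

By (4.8), the terms $j=0,1$ are $O(\sqrt z\,e^{-z/5})$.

With $a=e^{-s}$, the kernel of $P_s$ with respect to $d\eta$ is

$$(2\pi(1-a^2))^{-n/2}\exp\Big(-\frac{|\eta-a\rho|^2}{2(1-a^2)}\Big).$$

By Mehler's formula, its Taylor polynomial of degree two at $a=0$ is the kernel of $\pi_+P_s$. Define $s_A$ by $e^{2s_A}=5A$. For $0\le a\le e^{-s_A}$ we have $|\eta-a\rho|^2\ge|\eta|^2/2-z/5$. In this range the third $a$-derivative of the kernel is therefore bounded by $Cz^3e^{z/10}(1+|\eta|)^6e^{-|\eta|^2/4}$. Consequently

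$$|e^{2s}\pi_-P_s\psi(\rho)|\le Ce^{-s}z^3e^{z/10}[\psi]\qquad(s\ge s_A).$$

By (4.8) and $z\le\tau$, the first term of (4.11b) and the part $s\ge s_A$ of the integral are $O(z^3e^{-z/10})$. For $s\le s_A$, the terms $\pi_+P_sg$ and $P_sE$ are $O(ze^{-z/5})$. What remains is $2\int_0^{s_A}e^{2s}P_s\chi(\tau-s)\,ds$. The substitution $\lambda=e^{2s}-1$ shows that this equals $I$.

Where the integrand of $I$ is nonzero, we have $|\rho+\sqrt\lambda X|^2\ge(1+\lambda)(z-s_A)$. It follows that

$$\lambda z\le b+2\sqrt A\,|X|\sqrt{\lambda z}+C(1+|X|^2),$$

and so $\sqrt{\lambda z}\le\sqrt b+C(1+|X|)$. Integrating in $\lambda$ and taking the expectation gives the bound on $I$. ■

The function $\tau-z(\tau)$ is nondecreasing, so it is either bounded or tends to infinity. These two possibilities give (a) and (b) respectively.

*Step 4: The flat case.*

Suppose that $\tau-z$ is bounded. Then $\|g\|\le Ce^{-\tau/10}$, and (4.11) gives $\|v\|\le Ce^{-\alpha\tau}$ with $\alpha=1/10$.

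Apply Duhamel's formula to $Y-t$ between the times $t$ and $t'=2t+|x|^2$, and discard the nonnegative contribution of the contact set. The kernel of $e^{(t'-t)\Delta}$ centred at $x$ has a density with respect to the kernel of $e^{t'\Delta}$ centred at $0$, and this density is uniformly bounded in $L^2$ of the latter measure. Writing $t'=e^{-2\tau'}$, the Cauchy-Schwarz inequality gives

$$Y(x,t)\ge t-Ct'\|v(\tau')\|-Ct'^2\ge t-C(t+|x|^2)^{1+\alpha/2}.\tag{4.12}$$

Hence $Z$ grows at least exponentially in $\tau$, so that $\|g\|\le Ce^{-2\tau}$. Now (4.11) gives

$$\|v(\tau)\|\le Ce^{-\tau}.\tag{4.13}$$

Thus (4.12) holds with $\alpha=1$, and (a) follows.

*Step 5: Location of the contact set.*

From now on $\tau-z\to\infty$. Let $m_1\ge\dots\ge m_n$ be the eigenvalues of $M$, and take $A=4$. On the sphere $|\rho|^2=z$ we have $I=O(1/z)$ and $0\le V\le C$. So (4.10) gives first $|M|\le C/z$, and then $m_1z\le1+C/z$.

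For large $\tau$ there is $\sigma\ge\tau-z(\tau)$ with $z(\tau)=Z(\sigma)+|\tau-\sigma|$. Since $z$ is $1$-Lipschitz and $z\le Z$, we have $z(\sigma)=Z(\sigma)$, and $z$ increases at unit speed as one moves from $\sigma$ to $\tau$. Applying (4.10) at a nearest contact point at time $\sigma$ gives $m_1(\sigma)\ge1/(z(\sigma)+C_1)$. This inequality persists from $\sigma$ to $\tau$, because $|m_1'|\le Ce^{-z/5}\le(z+C_1)^{-2}$. Therefore

$$1/m_1=z+O(1).\tag{4.14}$$

In an orthonormal eigenbasis of $M$, write

$$D(\rho)=|\rho|^2-\frac{\rho\cdot M\rho}{m_1}=\sum_j\kappa_j\rho_j^2,\qquad\kappa_j=1-\frac{m_j}{m_1}\in[0,C].$$

Then (4.10) becomes $zV=z-|\rho|^2+D(\rho)+zI+O(1)$. For $z\le|\rho|^2\le4z$, the two bounds on $I$ give

$$V(\rho,\tau)=0\ \Longrightarrow\ |\rho|^2\ge z+zD(\rho/|\rho|)-C,\tag{4.15a}$$

$$zV(\rho,\tau)\le D(\rho)+C(1+\sqrt b).\tag{4.15b}$$

We claim that for every $B>0$ there is $K$ such that, for large $\tau$,

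$$z+K\le|\rho|^2\le z+K+1,\quad D(\rho)\le B\quad\Longrightarrow\quad V(\rho,\tau)=0.\tag{4.16}$$

Let $K\ge4$ and $\vartheta=K/(100z)$, and suppose that $V(\rho,\tau)>0$ at such a point. Apply Lemma 3.1 to $Y$ with radius $\sqrt{\vartheta t}$. We obtain a point $(\rho',\tau')$ with

$$V(\rho',\tau')\ge c\vartheta,\qquad\rho'=\frac{\rho+\eta}{\sqrt{1+\lambda}},\qquad|\eta|^2\le\vartheta,\quad0\le\lambda\le\vartheta,\quad|\tau'-\tau|\le\vartheta.$$

For large $\tau$,

$$\big||\rho'|^2-|\rho|^2\big|\le2|\rho|\sqrt\vartheta+\vartheta+\vartheta|\rho|^2\le K/3,$$

so $0\le|\rho'|^2-z(\tau')\le2K$. By (4.9), the form $D$ at time $\tau'$ takes a value at most $B+1$ at $\rho'$. Now (4.15b) gives $c'K\le B+1+C(1+\sqrt{2K})$, with $c'>0$ and $C$ independent of $K$. This is false for large $K$, which proves (4.16).

Taking $\rho$ along the first eigenvector, we obtain

$$z\le Z\le z+C.\tag{4.17}$$

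*Step 6: Dynamics of the neutral modes.*

Put

$$H=z^{n/2}e^{-z/2}\prod_i(1+z\kappa_i)^{-1/2}.$$

Since $H\ge ce^{-z/2}$, the region $|\rho|^2>4z$ and the term $O(e^{-2\tau})$ contribute $o(H/z)$ to (4.9). Polar coordinates and (4.15a) give

$$\int_{|\rho|^2\le4z}\chi\rho_j^2\,d\gamma\le Cz^{n/2}e^{-z/2}\int_{S^{n-1}}\omega_j^2e^{-zD(\omega)/2}d\omega\le\frac{CH}{1+z\kappa_j}.$$

For the last inequality, note that $D(x)\le D(x/|x|)$ in $B_1$. The spherical integral is thus at most $C\int_{\mathbb R^n}x_j^2e^{-(|x|^2+zD(x))/2}dx$.

Conversely, the set $\{\omega\in S^{n-1}\mid zD(\omega)\le1\}$ contains all $\omega$ with $|\omega_j|\le c(1+z\kappa_j)^{-1/2}$ for $j\ge2$. So (4.16) with $B=2$ gives $\int\chi|\rho|^2d\gamma\ge cH$. Finally, $\int\chi\,d\gamma\le z^{-1}\int\chi|\rho|^2d\gamma\le CH/z$.

Let $m=\operatorname{tr}M$. By (4.9) and the Cauchy-Schwarz inequality, in any orthonormal eigenbasis of $M(\tau)$,

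$$-m'\asymp H,\qquad|M'_{ij}|\le CH\,(1+z\kappa_i)^{-1/2}(1+z\kappa_j)^{-1/2}.\tag{4.18}$$

So $m$ decreases to $0$, and we may use it as the independent variable. From $|dM/dm|\le C$ and $m_1\ge m/n$ we get $m\asymp m_1\asymp1/z$. Almost everywhere, the derivatives of the eigenvalues are the diagonal entries of $M'$ in a suitable eigenbasis. Hence

$$\Big|\frac{dm_j}{dm}\Big|\le\frac{Cm^2}{m^2+m_1-m_j}.\tag{4.19}$$

Let $k$ be the largest index such that $m_1-m_k=O(m^2)$. If $k<n$, set

$$\Theta=\frac{m_1+\dots+m_k}k-m_{k+1}=\frac mk-\frac1k\sum_{j>k}m_j-m_{k+1}.$$

For $j>k$ we have $m_1-m_j\ge\Theta$. By (4.19), there is $K'$ such that $d\Theta/dm\ge1/(2k)$ wherever $\Theta>K'm^2$. So, on a fixed interval $]0,m_o]$, the function $\Theta-K'm^2$ increases wherever it is positive.

By the maximality of $k$, this function is positive at arbitrarily small values of $m$. It is therefore positive on all of $]0,m_o]$, and integration gives $\Theta\ge m/(2k)$. Then (4.19) yields $|dm_j/dm|\le Cm$ for $j>k$. In all cases,

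$$m_j=\frac mk+O(m^2)\quad(j\le k),\qquad m_j=O(m^2)\quad(j>k).\tag{4.20}$$

It follows that $z\kappa_j=O(1)$ for $j\le k$ and $\kappa_j\to1$ for $j>k$. Thus $H\asymp z^{k/2}e^{-z/2}$. By (4.14) and (4.20), the function $\Lambda=k/m$ equals $z+O(1)$, and (4.18) gives

$$\Lambda'\asymp\Lambda^{2+k/2}e^{-\Lambda/2}.$$

Integrating, we find $e^{\Lambda/2}\Lambda^{-2-k/2}\asymp\tau$, that is,

$$\frac\Lambda2=\log\tau+\Big(2+\frac k2\Big)\log\log\tau+O(1).$$

Since $d(t)^2=2tZ$, this and (4.17) prove (4.2a).

*Step 7: The profile.*

Let $\Pi(\tau)$ be the spectral projection of $M$ for $m_1,\dots,m_k$. If $k<n$, the spectral gap is comparable to $m$, and (4.18) bounds the entries of $dM/dm$ with $i\le k<j$ by $Cm^{1/2}$. So $|d\Pi/dm|\le Cm^{-1/2}$, which is integrable at $0$. Hence $\Pi(\tau)$ has a limit $\Pi$, and $zM\to\Pi$ by (4.20).

Fix any $A\ge4$, and let $\rho=\sqrt z\,x$ with $|x|^2\le A-1$. Lemma 4.2 gives

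$$V=1-|\Pi x|^2+I+o(1).$$

Since $I\ge0$ and $V\ge0$, we obtain $V\ge(1-|\Pi x|^2)^++o(1)$.

Apply this lower bound at the points appearing in the definition of $I$. When $|X|\le z^{1/4}$, the integrand vanishes unless $|\Pi x|^2/(1+\lambda)\ge1-o(1)$. The event $|X|>z^{1/4}$ contributes $o(1)$. Therefore $I\le(|\Pi x|^2-1)^++o(1)$, which gives the matching upper bound for $V$. This proves (4.2b).

Finally, let $k=n$. Then $D$ is bounded on $|\rho|^2\le4z$. By (4.16), $y(\cdot,t)$ vanishes on the sphere of radius $\ell(t)=\sqrt{2t(z+K)}$ for a suitable $K$. The function $\ell$ is continuous, and $\ell/d\to1$.

As $t_1\to0$, we have $y=o(t_1)$ on $\{2\ell(t_1)\le|x|\le4\ell(t_1)\}\times[0,2t_1]$. To see this, use $y\le Ct$ for $t\le\varepsilon t_1$, use (4.2a)-(4.2b) for the remaining times, and let $\varepsilon\to0$. Lemma 3.1 with radius $\sqrt{t_1}$ then gives $y=0$ on $\{|x|=3\ell(t_1)\}\times[0,t_1]$, for all small $t_1$. Hence, for some $r_1>0$ and all small $t$, $y(x,t)=0$ when $3\ell(t)\le|x|\le r_1$.

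The function $y\,1_{\{\ell(t)<|x|<r_1\}}$ is therefore continuous, and it is $o(t)$ by (4.2b). Lemma 3.1 with radius $\sqrt t$ shows that it vanishes for small $t$. This is (4.2c). ■

## 5. Examples

Consider the terminal tracking problem of [3, Section 5], started from rest:

$$y_o=0,\qquad\mathcal K_U\equiv\mathbb R,\qquad J(y,u)=\frac12\int_\Omega(y(T)-z_d)^2+\frac N2\int_Qu^2,\tag{5.1}$$

with $z_d\in L^\infty(\Omega)$. Let

$$\mathcal E(w)=\int_\Omega\Big(\frac12|\nabla w|^2+\int_0^wf\Big).$$

Let $w_o$ be the unique minimizer of $\frac12\|w-z_d\|_{L^2}^2+2N\mathcal E(w)$ over the nonnegative $w\in H^1_o(\Omega)$. It solves the elliptic obstacle problem with right-hand side $(z_d-w_o)/(2N)$. So $w_o\in W^{2,p}(\Omega)$ and $0\le w_o\le\|z_d\|_\infty$. Moreover, $w_o\ne0$ exactly when $\operatorname{ess\,sup}z_d>2Nf(0)$.

Let $w(s)$ solve (1.1) with zero control and initial value $w_o$. By comparison, $w(s)\le(\|w_o\|_\infty-f(0)s)^+$. Hence $w$ has a finite extinction time $T^*$.

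**THEOREM 5.1.** *Assume (A1) and $T\ge T^*$. The unique solution of problem (5.1) is $\bar y(t)=w(T-t)$, $\bar u=2\bar y_t$.*

*Proof* - For every admissible pair, (3.1) gives

$$\int_Qu^2\ge\int_QU[y]^2=\int_QR[y]^2+4\mathcal E(y(T)).$$

Hence $J(y,u)\ge\frac12\|w_o-z_d\|_{L^2}^2+2N\mathcal E(w_o)$. Equality holds if and only if $u=U[y]$, $R[y]=0$ and $y(T)=w_o$. The last two conditions say that $y(t)=w(T-t)$. This state starts from $0$ because $T\ge T^*$. ■

REMARK 5.1. Comparison of $w$ with $w_o$ and with its own time translates gives $|w_s|\le\|z_d-w_o\|_\infty/(2N)$. Thus $|\bar u|\le2\|z_d\|_\infty/N$. The same pair therefore solves the box-constrained problem of [3, Section 5.1] whenever the box contains this range.

### 5.1. Case of a radially decreasing target

**THEOREM 5.2.** *Assume (A1). Let $\Omega$ be a ball centred at $0$, and let $z_d$ be bounded and radially nonincreasing, with $\operatorname{ess\,sup}z_d>2Nf(0)$. If $T>T^*$, then $(0,T-T^*)$ is a lift-off point of the solution of (5.1), and case (b) of Theorem 4.2 holds there with $k=n$.*

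*Proof* - Comparison with reflections in hyperplanes shows that $w_o$ and $w(s)$ are radially nonincreasing. So $w(0,s)>0$ for $s<T^*$, and the stated point is a lift-off point. By symmetry, it suffices to exclude the flat case, in which (4.13) holds.

We use the notation of Section 4.4. Let $\mathcal B=\{|\rho|^2<4n+8\}$ and $P=-\partial V/\partial\rho_1$. For large $\tau$ we have $V>0$ and $\rho_1P\ge0$ on $\overline{\mathcal B}$. Since $R=0$,

$$P_\tau=\mathcal LP+P-2tf'(\bar y)P\quad\text{in }\mathcal B.$$

Also $P(\cdot,\tau)\not\equiv0$ in $\mathcal B$. Otherwise the strong maximum principle for $\partial_1\bar y$ in $\{\bar y>0,\ x_1>0\}$ would make $\bar y(\cdot,t)$ constant on its positivity set, which is impossible.

The function $\psi=\rho_1(4n+8-|\rho|^2)$ satisfies $\mathcal L\psi+\frac32\psi=\frac32\rho_1|\rho|^2$. On $\partial\mathcal B$ we have $\psi=0$ and $-P\,\partial_n\psi\ge0$. Green's formula gives

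$$\frac d{d\tau}\int_{\mathcal B}P\psi\,d\gamma\ge-\Big(\frac12+o(1)\Big)\int_{\mathcal B}P\psi\,d\gamma.$$

Hence

$$ce^{-3\tau/4}\le\int_{\mathcal B}P\psi\,d\gamma=\int_{\mathcal B}v\,(\partial_1\psi-\rho_1\psi)\,d\gamma\le C\|v\|.$$

This contradicts (4.13). ■

### 5.2. Cylindrical and flat cases

When $F=0$, identity (3.1) shows that every state with $R[y]=0$ is locally optimal. Take the state of Theorem 5.2 in dimension $k$, and regard it as a function on $\mathbb R^k\times\mathbb R^{n-k}$. It realizes case (b) with rank $k$. The function of $t$ alone that vanishes for $t\le0$ and solves $y'=f(y)$ for $t>0$ realizes case (a). So every alternative of Theorem 4.2 occurs among locally optimal states.

## 6. Conclusion

The complementarity relation $q\xi=0$ of [3] is compatible with lift-off because the non-contact set opens too fast for the zero boundary value to be attained at its tip. For a quadratic cost without control constraints, the control tends to $2f(0)$ there. Unless the opening is flat, its squared radius is determined up to $O(t)$ by a single integer $k$.

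The flat case and the ranks $k<n$ have been exhibited only for locally optimal states, not for global solutions of (P). Theorem 4.2 also relies on time reversal, which is not available for nonquadratic costs or active control bounds. In those cases Theorem 4.1 still gives the lower bound along a sequence of times, but we do not know whether the three-term law (4.2a) persists.
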